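\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\Gap}{\mathrm{Gap_{Ave}}}
\newcommand{\sub}{\mathrm{sub}}

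\title{Two Episodes per Round Are Necessary and Sufficient\\ for Low-Rank MDPs with Arbitrarily Changing Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for reinforcement learning in nonstationary low-rank MDPs need the transition kernel to drift slowly in total variation. With rich observations, even an irrelevant change of background violates this condition. We show that it can be dropped. Suppose that the agent may run two episodes in each of $K$ rounds, and that each round has an arbitrary low-rank kernel with unknown representation. We give a model-free algorithm, DUET, whose guarantee depends on the nonstationarity only through the variation $\Delta^G$ of the optimal advantage function. Without knowing $\Delta^G$, its parameter-free version attains average dynamic suboptimality gap $K^{o(1)}(K^{-1/2}+(\Delta^G/K)^{1/3})$. Both exponents are optimal, and any smaller exponents are attained with polynomial dependence on the problem parameters. We then prove that the second episode is indispensable. With one episode per round, every algorithm needs $2^{\Omega(H^{1/3})}$ rounds at horizon $H$, even if the representation, the reward and the optimal $Q$-function never change.
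\end{abstract}

\section{Introduction}

Reinforcement learning (RL) agents often have to learn a representation of their observations while the environment changes. Low-rank MDPs \citep{jiang17,agarwal20} are a standard model of representation learning, and \citet{cheng23} introduced their nonstationary version. There, time is divided into $K$ rounds. The MDP is fixed within a round, the agent explores it for a few episodes, and a separate target policy is compared with the optimal policy of the round. Their algorithm PORTAL has average dynamic suboptimality gap
\begin{equation}\label{eq:portal}
\tilde O\Big(\big((\Delta^{\sqrt P}+\Delta^\phi)/K\big)^{1/6}+\big((\Delta^P+\Delta^\pi)/K\big)^{1/3}\Big)
\end{equation}
under moderate drift. The budgets $\Delta^P$ and $\Delta^{\sqrt P}$ measure the drift of the kernel in total variation, $\Delta^\phi$ that of the representation, and $\Delta^\pi$ that of the optimal policy.

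A total variation budget is very restrictive in the problems for which representation learning is intended. If a robot repeats one task in front of a new background every day, its observations on different days have disjoint supports. Then $\Delta^P=\Omega(K)$ and \eqref{eq:portal} is vacuous, although nothing relevant to the task has changed. Better exponents would not help. We therefore ask \emph{which changes an agent with an unknown representation must actually pay for}.

There are three obstacles. (a) When every round has a new kernel, there is no model to estimate. (b) The Bellman errors of a wrong value function can change sign between rounds, and the average of the kernels need not have low rank, so pooling data across rounds can hide these errors. (c) Squaring the errors prevents cancellation, but it turns an error $\epsilon$ into a signal $\epsilon^2$ with constant noise, which suggests a rate of only $K^{-1/4}$.

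Our \textbf{main contribution} is to answer the question above, and to show that the answer depends on whether a round contains one episode or two.
\begin{itemize}
\item We design DUET, which uses two episodes per round and pays only for the variation $\Delta^G$ of the optimal advantage function (Theorem~\ref{thm:main}). Its gap is $K^{o(1)}(K^{-1/2}+(\Delta^G/K)^{1/3})$, even if $\Delta^P$, $\Delta^{\sqrt P}$ and $\Delta^\phi$ are all linear in $K$. It needs no class of state embeddings, no density bound and no reachability condition.
\item We obtain the same rate without knowledge of $\Delta^G$, still with two episodes per round (Theorem~\ref{thm:ada}). This rate is minimax optimal up to the factor $K^{o(1)}$ (Proposition~\ref{prop:rate}).
\item We prove that with one episode per round the gap stays above $1/4$ for $2^{\Omega(H^{1/3})}$ rounds (Theorem~\ref{thm:one}). This holds with a known fixed reward and $\Delta^G=\Delta^\phi=\Delta^\pi=0$, on instances that DUET solves in $\mathrm{poly}(H)$ rounds.
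\item We show that $\Delta^G$ cannot be replaced by $\Delta^\pi$, even with polynomially many episodes per round (Proposition~\ref{prop:policy}).
\end{itemize}
To our knowledge, these are the first polynomial guarantees for low-rank MDPs with unknown representation that allow the kernel to change completely in every round. The results are statistical: DUET is not computationally efficient, and we have not optimized its polynomial factors.

\section{Related Works}

\textbf{Nonstationary RL.} Dynamic regret bounds are known for tabular MDPs \citep{cheung20,mao21}, linear MDPs \citep{zhou20,touati20} and general function classes \citep{feng23}. \citet{wei21} and \citet{gerogiannis26} give methods that need no prior knowledge of the nonstationarity. These results charge for the variation of the kernel or for the number of its changes. So does the work closest to ours, \citet{cheng23}, whose protocol and metric we use. Work on adversarial rewards in low-rank MDPs \citep{zhao23,liu24} keeps the kernel fixed. In multi-armed bandits one can pay only for significant changes of the best arm \citep{suk22}. For MDPs, unrestricted adversarial transitions are exponentially hard \citep{tian21}.

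\textbf{RL with Irrelevant Observations.} Exogenous block MDPs \citep{efroni22} model distractors inside a stationary environment. \citet{mhammedi24} learn them, and more generally learn under $Q^\star$-realizability and coverability, with a simulator that can be reset to any visited state. We use no such resets. Our two episodes start from the initial state and need not meet again. The lower bound of \citet{jia23} for agnostic RL, like ours, uses the fact that the agent does not face the same instance twice.

\textbf{Origins of Our Tools.} The moment condition for the optimal advantage function is that of g-estimation \citep{murphy03,robins04}. Multiplying independent residuals is double sampling \citep{baird95}. For stationary MDPs, squared average Bellman errors are estimated from batches of episodes by \citet{foster23} and \citet{liu25}. Optimistic exponential weights and the decoupling inequality follow \citet{zhang22} and \citet{agarwal22}, and our mixing step is the fixed share of \citet{herbster98}. Our additions are the exploration scheme and the multiscale variance control, which make a batch of two sufficient for a nearly optimal rate, and the construction behind Theorem~\ref{thm:one}.

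\section{Formulation}

\textbf{Notations:} Let $[n]=\{1,\dots,n\}$. For a finitely supported distribution $q$, the space $L_2(q)$ has inner product $\langle x,y\rangle_q=\E_q[xy]$ and norm $\|\cdot\|_q$. In $L_2(q)^n$, the inner products of the components are added. For $f=(f_h)_{h\in[H]}$ we put $\|f\|_\infty=\sup_{h,s,a}|f_h(s,a)|$. All functions are measurable, and ties are broken by the smallest index.

\subsection{Episodic MDPs and Low-rank Structure}

An episodic MDP has a state space $\Sc$, a set $\Ac$ of $A\ge2$ actions, a horizon $H$, a fixed initial state $s_1$, kernels $P_h$ and rewards $r_h\ge0$. We assume $\sum_h r_h(s_h,a_h)\le1$ for every sequence of states and actions. Policies may be randomized and may depend on the history of the episode. We write $V^\pi$ for the expected total reward of $\pi$, and $Q_h^\star,V_h^\star$ for the optimal value functions. The \emph{action gap}
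\[
G_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)\in[0,1]
\]
is the negative of the optimal advantage function.

\begin{definition}[Low-rank MDPs]
An MDP has rank $d$ if $P_h(\cdot|s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$ for all $h,s,a$. Here the representation $\phi_h$ takes values in the unit ball of $\Rb^d$, and the state embedding $\mu_h$ is a vector of signed measures with $\|\int g\,d\mu_h\|_2\le\sqrt d$ for all $g:\Sc\to[0,1]$.
\end{definition}

\subsection{Arbitrarily Changing Transition Kernels}

There are $K\ge2$ rounds. In round $k$ the agent first outputs a target policy $\pi^k$ based on the earlier rounds. The environment then chooses a rank-$d$ MDP $\Mc^k$, possibly depending on everything so far. Finally the agent runs $n_0$ exploration episodes in $\Mc^k$ and observes their states and rewards. Our algorithms use $n_0=2$. A superscript $k$ marks the quantities of $\Mc^k$.

\subsection{Learning Goal and Evaluation Metric}

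\begin{definition}[Average Dynamic Suboptimality Gap, \citealp{cheng23}]
Let $\sub_k=V_1^{\star,k}(s_1)-V^{\pi^k,k}$. Then $\Gap(K)=\frac1K\sum_{k=1}^K\sub_k$.
\end{definition}

The usual dynamic regret, divided by $K$, is the special case in which $n_0=1$ and the agent explores with $\pi^k$.

\section{Two-Episode Algorithm and Theoretical Guarantee}

\subsection{Base Algorithm: DUET}

A \emph{candidate} is a tuple $f=(f_h)_{h\in[H]}$ with $f_h:\Sc\times\Ac\to[0,1]$ and $\min_af_h(s,a)=0$ for all $h,s$. It is a guess for $G$. DUET maintains a finitely supported distribution $p^k$ over candidates and receives a finite set $\Fc^k$ of candidates after round $k$. Its inputs are an accuracy $\epsilon\in[K^{-1/2},1]$ and a number of scales $L\ge1$. They determine
\begin{equation}\label{eq:param}
\begin{gathered}
B=\lceil\log_2(4K)\rceil,\qquad \Nc=\{2,4,\dots,2^B\},\qquad C=512\,dA^4H^4B^2,\\
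R=\epsilon^{-1/L},\qquad \lambda_i=\epsilon R^i\ \ (0\le i\le L),\qquad
\kappa=C^{-L-2}R^{-2},\qquad \eta=\kappa\epsilon,\qquad \xi=\sqrt\kappa\,\epsilon .
\end{gathered}
\end{equation}

\textbf{Summary of Design Ideas:} If $G$ is added to the reward, all actions become equally good. A candidate $f$ is therefore refuted when some action is better than another under the reward $r+f$. Which action is better can vary with the round. DUET uses the first episode to guess it, and bets on that guess in the second. Exploration is directed at disagreements between candidates, and the bets are scaled to the size of those disagreements.

We describe one round and drop the index $k$.

\textbf{Step 1. Target Policy and Disagreement:} The target policy is
\begin{equation}\label{eq:target}
\pi_h(s)=\arg\min_a\E_{f\sim p}f_h(s,a).
\end{equation}
Let $q=p\otimes p$. For a pair $j=(f,g)$ define
\[
u^j=f-g,\qquad W^j_h(s)=\max_a|u_h^j(s,a)|,\qquad N_h(s)=\big(\E_{j\sim q}W_h^j(s)^2\big)^{1/2}.
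\]
From a starting step $t$, the pair $j=(f,g)$ prescribes the actions
\[
a^j_{t,t}(s)=\arg\max_au_t^j(s,a),\qquad a^j_{t,h}(s)=\arg\min_ag_h(s,a)\quad(h>t).
\]
Given a list $\bj=(j_1,\dots,j_n)$, its \emph{leader} at $(t,s)$ is the pair $j_I$ with $I=\arg\max_lW_t^{j_l}(s)$. Let $q_{t,n}(\cdot|s)$ be the law of the leader when $\bj\sim q^{\otimes n}$. Note that $q_{t,n}(j|s)\le n\,q(j)$.

\textbf{Step 2. Exploration with Twin Episodes:} A \emph{probe} is a triple $(t,h,\bj)$ with $1\le t\le h\le H$. To execute it, the agent finds the leader $j_I$ at $(t,s_t)$, plays $a^{j_I}_{t,\tau}(s_\tau)$ at the steps $t\le\tau<h$, and plays a uniformly random action at step $h$. A \emph{plan} is a sequence of probes whose intervals $[t,h]$ are disjoint and increasing. Outside these intervals the agent follows $\pi$.

Define distributions $\nu_1,\dots,\nu_{H+1}$ over plans recursively. To sample from $\nu_\tau$, select each pair $(t,h)$ with $1\le t\le h<\tau$ with probability $1/(2H^2)$. If $(t,h)$ is selected, draw a plan from $\nu_t$, draw $n$ uniformly from $\Nc$, draw $\bj\sim q^{\otimes n}$, and append the probe $(t,h,\bj)$. With the remaining probability, which is at least $1/2$, return the empty plan $\emptyset$.

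The agent draws one plan $\rho\sim\nu:=\nu_{H+1}$ and executes it twice, independently.

\textbf{Step 3. Betting and Weight Update:} Suppose $\rho\ne\emptyset$, and let $(t,h,\bj)$ be its last probe, with a list of length $n$. For a candidate $f$ and a pair $j=(f,g)$, an episode yields
\[
Y(f)=\sum_{\tau=h}^H(r_\tau+f_\tau)(s_\tau,a_\tau),\qquad y(j)=Y(f)-Y(g),
\]
\[
z(j)=A\big(\one\{a_h=a^j_{t,h}(s_h)\}-\one\{a_h=\pi_h(s_h)\}\big).
\]
It also yields a linear map $\Lambda$ on $L_2(q)$:
\begin{equation}\label{eq:Lambda}
\Lambda x=\begin{cases}
n^{-1/2}\,\E_{j\sim q_{t,n}(\cdot|s_t)}[z(j)x(j)]\ \in\Rb,&h=t,\\[2pt]
\big(\one\{I=l\}\,zx\big)_{l\in[n]}\ \in L_2(q)^n,&h>t,
\end{cases}
\end{equation}
where $zx$ is the pointwise product. For $0\le i<L$ put $\chi_i=\one\{N_t(s_t)>\lambda_i\}$ and $X_i=\chi_i\Lambda y$. Let $\tilde X_i$ be the projection of $X_i$ onto the centered ball of radius $AH\lambda_{i+1}$. Primes denote the second episode and $*$ denotes the adjoint. The bets are
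\begin{equation}\label{eq:bet}
\beta_i=\chi_i'\,(\Lambda')^*\tilde X_i,\qquad
\beta=R^{-2}\sum_{i=0}^{L-1}C^{i-L-1}\beta_i,\qquad
b(f)=\E_{g\sim p}[\beta(f,g)-\beta(g,f)].
\end{equation}
The loss of a candidate in the support of $p$ is
\begin{equation}\label{eq:loss}
\ell(f)=\begin{cases}
b(f)\,Y'(f)-H\xi\,|b(f)|,&\rho\neq\emptyset,\\
-\eta\sum_{h=1}^Hf_h(s_h,a_h),&\rho=\emptyset.
\end{cases}
\end{equation}
The second case favors candidates according to which $\pi$ is poor. Finally,
\begin{equation}\label{eq:update}
p^{k+1}(f)=\Big(1-\frac1K\Big)\frac{p^k(f)}{(1+\ell^k(f))Z^k}+\frac{\one\{f\in\Fc^k\}}{K|\Fc^k|},
\qquad Z^k=\E_{f\sim p^k}\frac1{1+\ell^k(f)} .
\end{equation}
Lemma~\ref{lem:basic} shows that $|\ell|\le1/2$, so the update is well defined.

\begin{algorithm}[ht]
\caption{\textbf{DUET} (\textbf{D}isagreement-g\textbf{U}ided \textbf{E}xploration with \textbf{T}win episodes)}
\begin{algorithmic}[1]
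\STATE \textbf{Input:} $K,d,\epsilon,L$. Let $p^1$ be the point mass at the zero candidate.
\FOR{round $k=1,\dots,K$}
\STATE Output the target policy $\pi^k$ in \eqref{eq:target}.
\STATE Draw a plan from $\nu$ and run it for two independent episodes in $\Mc^k$.
\STATE Compute $\ell^k$ by \eqref{eq:loss}, receive $\Fc^k$, and compute $p^{k+1}$ by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions}\label{sec:assume}

Apart from low rank, we make one assumption.

\begin{assumption}[Gap Realizability]\label{as:real}
For every $k$ we have $|\Fc^k|\le F$, and some $f^k\in\Fc^k$ satisfies $\|f^k-G^k\|_\infty\le\zeta$.
\end{assumption}

The sets $\Fc^k$ may all be one fixed class. No Bellman completeness is required.

\textbf{Variation Budget:} We measure nonstationarity by
\[
\Delta^G=\sum_{k=1}^{K-1}\|G^{k+1}-G^k\|_\infty .
\]
Replacing $P_h$ by any kernel with the same $P_hV^\star_{h+1}$ leaves $G$ unchanged. So $\phi$ and $\mu$ can both change in every round while $\Delta^G=0$. Two settings illustrate the assumption.

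\emph{The setting of \citet{cheng23}.} Suppose that every $\phi_h^k$ lies in a known finite class $\Phi$, and that $r^k$ is revealed after round $k$. Then $Q_h^{\star,k}=r_h^k+\langle\phi_h^k,w\rangle$ for some $\|w\|_2\le\sqrt d$. For each $h$, let $\phi$ range over $\Phi$ and $w$ over a $\frac1{2K}$-net of this ball. Clip $r_h^k+\langle\phi,w\rangle$ to $[0,1]$ to get $Q_h$, and take $f_h=\max_aQ_h(\cdot,a)-Q_h$. Assumption~\ref{as:real} then holds with
\[
\zeta=1/K,\qquad \log F\le H\big(\log|\Phi|+d\log(1+4K\sqrt d)\big).
\]
Let $\Delta^P=\sum_{k,h}\sup_{s,a}\|(P_h^{k+1}-P_h^k)(\cdot|s,a)\|_{TV}$ and $\Delta^r=\sum_{k,h}\sup_{s,a}|(r_h^{k+1}-r_h^k)(s,a)|$. Backward induction in the Bellman equation gives $\Delta^G\le2(\Delta^P+\Delta^r)$.

\emph{Adversarial observations.} Consider a block MDP with $d$ latent states, fixed stochastic latent dynamics, fixed latent rewards, and an unknown decoder from a finite class $\mathcal D$. In each round an adversary picks new emission distributions consistent with the decoder. Here $\Delta^P$ can be linear in $K$, but $G$ is the latent action gap composed with the decoder, so $\Delta^G=0$. Rounding latent gaps down to multiples of $1/K$ gives $\zeta=1/K$ and $\log F\le\log|\mathcal D|+dAH\log(K+1)$.

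\subsection{Theoretical Guarantee}

The analysis has three main ingredients.
\begin{enumerate}
\item \emph{Disagreement produces signal.} If two candidates differ at a state, the actions they prescribe lead to an error of at least one of them. Low rank lets the episodes of a random pair detect the errors of the other pairs. Taking the leader of $n$ pairs makes the signal comparable to the $L_2$ disagreement $N$, which is the quantity that governs the noise.
\item \emph{Plans are closed under continuation.} Every state distribution that adds noise to a bet is covered by one from which probes start. The noise can thus be charged to signal, with a loss that is polynomial in $H$.
\item \emph{Both episodes gate the bet.} A bet at scale $\lambda_i$ is placed only if both episodes show disagreement above $\lambda_i$. Its variance then contains the \emph{square} of the probability of this event, as the signal does. This overcomes obstacle (c).
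\end{enumerate}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:real} hold with $\zeta\le\xi/2$. Let $\delta\in(0,1)$ and $\iota=\log(2KF/\delta)$. With probability at least $1-\delta$, DUET satisfies
\[
\Gap(K)\le11\epsilon\Big(H+\frac{\iota}{K\xi^2}+\frac{2\iota\Delta^G}{K\xi^3}\Big).
\]
If DUET explores in each round only with probability $\omega$, independently, and otherwise applies \eqref{eq:update} with $\ell^k=0$, the same bound holds with $\iota/\omega$ in place of $\iota$.
\end{theorem}

For a number $\Delta$ such that $\Delta^G\le\Delta$ almost surely, write
\[
\Ec=\Big(\frac\iota K\Big)^{1/2}+\Big(\frac{\iota\Delta}K\Big)^{1/3}+2\zeta .
\]

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{as:real}, for every integer $L\ge1$, DUET with $\epsilon=\min\{1,C^L\Ec^{L/(L+1)}\}$ satisfies, with probability at least $1-\delta$,
\[
\Gap(K)\le44\,HC^L\,\Ec^{L/(L+1)} .
\]
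For fixed $d,A,H$ and $L=\lceil\sqrt{\log K}\rceil$, the right side is at most $K^{o(1)}\Ec$.
\end{corollary}

For constant $L$ the bound is polynomial in all parameters. For instance, $L=1$ shows that block MDPs with adversarial observations can be learned to accuracy $\varepsilon$ in $\mathrm{poly}(d,A,H,\log|\mathcal D|,\log(1/\delta),1/\varepsilon)$ rounds.

Exploration does not have to be free. The agent can explore with probability $\omega$ and otherwise play $\pi^k$ twice. With $\epsilon$ tuned accordingly, its expected regret per episode is at most $\omega+\delta+44HC^L(\Ec/\sqrt\omega)^{L/(L+1)}$.

\textbf{Comparison with \citet{cheng23}:} With fixed rewards we have $\Delta^G\le2\Delta^P\le2\Delta^{\sqrt P}$. Corollary~\ref{cor:rate} then improves the exponent $1/6$ in \eqref{eq:portal} to nearly $1/3$ and removes $\Delta^\phi$. More importantly, it remains effective when the kernel budgets are linear in $K$. It does not dominate \eqref{eq:portal} everywhere: if rewards move the action gaps a lot while the kernel and the optimal policy are stable, then \eqref{eq:portal} is smaller. The proofs are in Appendix~\ref{app:main}.

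\section{Parameter-free Algorithm: Ada-DUET}

Ada-DUET keeps one copy of DUET for each $\epsilon\in\{2^{-e}:e=0,\dots,\lfloor\frac12\log_2K\rfloor\}$, all with the same $L$. Let $J\le B$ be the number of copies, and let $\pi^{k,e}$ be the target policy of copy $e$. An empty plan evaluates the target policy of its copy, so choosing among the copies takes no additional episodes.

\begin{algorithm}[ht]
\caption{\textbf{Ada-DUET}}
\begin{algorithmic}[1]
\FOR{round $k=1,\dots,K$}
\STATE Set $w^k(e)\propto\exp\big(-K^{-1/2}\sum_{k'<k}c^{k'}(e)\big)$.
\STATE Output the policy $\pi^k$ that draws $e\sim w^k$ at the start of an episode and follows $\pi^{k,e}$.
\STATE Let a uniformly random copy $e_k$ run its two episodes and update. Update the others with $\ell^k=0$.
\STATE If the plan was empty, let $c^k(e_k)$ be one minus the total reward of the first episode. Set all other entries of $c^k$ to zero.
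\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ada}
Under Assumption~\ref{as:real}, and without knowledge of $\Delta$ or $\zeta$, Ada-DUET satisfies $\Gap(K)\le90\,HC^L\Ec^{L/(L+1)}$ with probability at least $1-2\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:ada}.

\section{Lower Bounds}

Our main lower bound shows that no algorithm can do without the second episode.

\begin{theorem}\label{thm:one}
For every integer $m\ge4$, with $H=m^3+2$, $A=144m^2$ and $d=O(m^5)$, there are a known reward function, a class $\Phi$ of $2^m$ representations and a class $\Fc$ of $2^m$ candidates with the following property. For every algorithm with $n_0=1$ and every $K\le2^m/(36m^2)$, there is a sequence of rank-$d$ MDPs, fixed in advance, such that
\begin{enumerate}
\item all rounds have this reward, the same representation in $\Phi$, the same $Q^\star$, and the same $G\in\Fc$;
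\item $\E[\Gap(K)]\ge1/4$.
\end{enumerate}
\end{theorem}

On such sequences $\Delta^G=\zeta=0$ and $\log F\le m$, so two episodes per round give any constant accuracy in $\mathrm{poly}(m)$ rounds. The theorem also rules out a polynomial dynamic regret bound in terms of $\Delta^G$ in the usual one-episode protocol.

In the construction, a state displays $2^m$ tokens, of which only one matters. A token can be followed by playing the action it displays, and it can be found by chance. The value of holding the true token performs a fair random walk, while the walks of the false tokens almost always go down. However, the rare event that moves a false token up also makes it easy to find. We tune this selection effect so that a false token that was \emph{found} goes up with probability exactly $1/2$. To expose a false token, the agent must follow it through a whole stage, and it can do so for only about one token per stage.

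Two simpler bounds complete the picture. The first is the usual block argument \citep{besbes14}. The second uses a combination lock with hidden labels, as in \citet{tian21} and \citet{sekhari21}.

\begin{proposition}\label{prop:rate}
Let $n_0=2$ and $0\le\Delta\le K$. For every algorithm there is an instance with $d=A=H=F=2$, $\zeta=0$ and $\Delta^G\le\Delta$ on which $\E[\Gap(K)]=\Omega(K^{-1/2}+(\Delta/K)^{1/3})$.
\end{proposition}

\begin{proposition}\label{prop:policy}
Let $n_0K\le2^{H-4}$. For every algorithm there is a sequence of MDPs with $d=A=2$, a known fixed reward, and one policy that is optimal at every state in every round, on which $\E[\Gap(K)]\ge1/2$. The representations and embeddings lie in known classes of size $2^{O(n_0H)}$.
\end{proposition}

The proofs are in Appendices~\ref{app:one} and~\ref{app:rest}.

\section{Conclusion}

With two episodes per round, an agent in nonstationary low-rank MDPs needs to pay only for changes of the optimal advantage function, and it can do so with the optimal exponents. With one episode per round this is impossible, even when the representation and $Q^\star$ are fixed. We do not know whether the factor $K^{o(1)}$ can be removed while keeping polynomial dependence on $H$, or whether an oracle-efficient algorithm exists.

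\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}\label{app:main}

In Sections~\ref{app:basic}--\ref{app:round} we fix a round and condition on the past and on its MDP. We write $\E_\rho$ for the expectation over an episode run with plan $\rho$. When $\rho\neq\emptyset$, its last probe is $(t,h,\bj)$. When $\rho=\emptyset$, we set $X_i,\tilde X_i,\beta_i,\beta,b$ to zero. The main quantities are
\[
m_{i,\tau}(\rho)=\E_\rho\big[N_\tau(s_\tau)\one\{N_\tau(s_\tau)>\lambda_i\}\big],\qquad
M_{i,\tau}=\E_{\rho\sim\nu_\tau}\big[m_{i,\tau}(\rho)^2\big],\qquad
M_i=\sum_{\tau=1}^HM_{i,\tau}.
\]
Since $N\le1=\lambda_L$, we have $M_L=0$. Put $\Gamma=128\,dH^3B^2$, so that $C=4\Gamma A^4H$.

\textbf{Organization of the Proof.} Section~\ref{app:basic} shows that a correct candidate has negative expected loss when the target policy is poor. Section~\ref{app:signal} bounds the signal at scale $i$ from below in terms of $M_i$. Section~\ref{app:round} bounds its bias in terms of $M_{i+1}$ and its variance in terms of $M_i$, and sums over the scales. Section~\ref{app:sum} sums over the rounds.

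\subsection{The Loss of a Correct Candidate}\label{app:basic}

\begin{lemma}\label{lem:basic}
The operator norm of $\Lambda$ is at most $A$, and $\|y\|_q\le\sum_{\tau\ge h}N_\tau(s_\tau)$. Moreover $|b(f)|\le1/C$ and $|\ell(f)|\le1/2$. Conditionally on the plan, the first episode, and the second episode up to $s_h'$, each $b(f)$ has mean zero.
\end{lemma}

\begin{proof}
We have $|z|\le A$, which gives the norm bound for $h>t$. For $h=t$, Jensen's inequality and $q_{t,n}\le nq$ give $|\Lambda x|^2\le n^{-1}A^2\E_{q_{t,n}}[x^2]\le A^2\|x\|_q^2$. Next, $|y(j)|\le\sum_{\tau\ge h}W^j_\tau(s_\tau)\le H$, and the triangle inequality bounds $\|y\|_q$.

The adjoint is
\[
(\Lambda^*x)(j)=z(j)\,x_I(j)\quad(h>t),\qquad
(\Lambda^*x)(j)=z(j)\,n^{-1/2}\,\frac{q_{t,n}(j|s_t)}{q(j)}\,x\quad(h=t).
\]
Projection multiplies $X_i$ by a number in $[0,1]$. Hence the entries of $\tilde X_i$ are at most $AH$ in absolute value when $h>t$, and $|\tilde X_i|\le n^{-1/2}AH$ when $h=t$. In both cases $|\beta_i(j)|\le A^2H$. The coefficients in \eqref{eq:bet} sum to at most $2/C^2$, so $|b(f)|\le4A^2H/C^2\le1/C$. Since $0\le Y'\le2H$, for a nonempty plan we get
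\begin{equation}\label{eq:ellb}
|\ell(f)|\le3H|b(f)|\le1/2 .
\end{equation}
For the empty plan, $|\ell(f)|\le\eta H\le1/2$.

Finally, $\beta_i(j)$ is $z'(j)$ times a quantity that is determined before $a_h'$ is drawn. Since $a_h'$ is uniform, $z'(j)$ has conditional mean zero.
\end{proof}

\begin{lemma}\label{lem:true}
If $p(f)>0$ and $\|f-G\|_\infty\le\xi$, then $\E[\ell(f)]\le-\frac\eta2(\sub-H\xi)$.
\end{lemma}

\begin{proof}
The Bellman equation reads $(r_\tau+G_\tau)(s,a)=V^\star_\tau(s)-(P_\tau V^\star_{\tau+1})(s,a)$. By telescoping, under any policy,
\begin{equation}\label{eq:shape}
\E\Big[\sum_{\tau\ge h}(r_\tau+G_\tau)(s_\tau,a_\tau)\,\Big|\,s_1,a_1,\dots,s_h,a_h\Big]=V_h^\star(s_h).
\end{equation}
Fix a nonempty plan. The bet $b(f)$ is determined once $a_h'$ is drawn. Given everything up to that point, the mean of $Y'(f)$ is within $H\xi$ of $V_h^\star(s_h')$ by \eqref{eq:shape}. The expected loss is therefore at most $\E[b(f)V_h^\star(s_h')]$, which is zero by Lemma~\ref{lem:basic}.

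The empty plan has probability at least $1/2$, and its loss is nonpositive. By \eqref{eq:shape} with $h=1$, we have $\E_\emptyset\sum_hG_h(s_h,a_h)=\sub$. Hence $\E_\emptyset\sum_hf_h(s_h,a_h)\ge\sub-H\xi$, which gives the claim.
\end{proof}

\subsection{Disagreement Produces Signal}\label{app:signal}

Let $Q^j_h$ and $V^j_h$ be the value functions of the target policy $\pi$ when the reward is replaced by $u^j$. Define
\[
e^j_{t,h}(s)=Q_h^j\big(s,a^j_{t,h}(s)\big)-V_h^j(s).
\]
The action at the end of the last probe is uniform, and $\pi$ is followed afterwards. Hence
\begin{equation}\label{eq:unbiased}
\E_\rho\big[z(j)y(j)\,\big|\,s_1,a_1,\dots,s_h\big]=e^j_{t,h}(s_h).
\end{equation}
Let $T_t^j(s)$ be the expectation of $\sum_{h\ge t}e^j_{t,h}(s_h)$ when $s_t=s$ and the actions are $a^j_{t,h}(s_h)$ for all $h\ge t$.

\begin{lemma}\label{lem:witness}
For all $t,s,n$, we have $\E_{j\sim q_{t,n}(\cdot|s)}W_t^j(s)\le2\,\E_{j\sim q_{t,n}(\cdot|s)}T^j_t(s)$.
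\end{lemma}

\begin{proof}
Let $j=(f,g)$ and $\bar j=(g,f)$. By telescoping, $T_t^j(s)+V_t^j(s)$ is the expected sum of $u^j$ along the actions prescribed by $j$. The first term of this sum is $\max_au^j_t(s,a)$. The later terms are nonnegative, because $g$ vanishes at the later actions and $f\ge0$. The same holds for $\bar j$, and $V_t^{\bar j}=-V_t^j$. Adding the two inequalities gives
\[
T_t^j(s)+T_t^{\bar j}(s)\ge\max_au_t^j(s,a)+\max_a\big(-u_t^j(s,a)\big)\ge W_t^j(s).
\]
The last step holds because both maxima are nonnegative, as $f_t(s,\cdot)$ and $g_t(s,\cdot)$ have minimum zero. Both $q$ and $W^j$ are invariant under $j\mapsto\bar j$, so $q_{t,n}(\cdot|s)$ is too. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:leader}
For all $t,s$, we have $N_t(s)\le\epsilon/2+2\sum_{n\in\Nc}n^{-1/2}\,\E_{j\sim q_{t,n}(\cdot|s)}W_t^j(s)$.
\end{lemma}

\begin{proof}
For $j\sim q$, the variable $W_t^j(s)$ has the law of $w(U)$, where $U$ is uniform on $(0,1]$ and $w:(0,1]\to[0,1]$ is nonincreasing. The maximum of $n$ independent copies has mean at least $(1-(1-1/n)^n)\,w(1/n)\ge w(1/n)/2$. Split $(0,1]$ into $(0,2^{-B}]$ and the intervals $(1/n,2/n]$ for $n\in\Nc$. The triangle inequality in $L_2$ gives
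\[
N_t(s)\le2^{-B/2}+\sum_{n\in\Nc}n^{-1/2}w(1/n).
\]
Finally, $2^{-B/2}\le1/(2\sqrt K)\le\epsilon/2$.
\end{proof}

\begin{lemma}[Signal]\label{lem:signal}
For $0\le i<L$, we have $\E_{\rho\sim\nu}\|\E_\rho X_i\|^2\ge M_i/\Gamma$.
\end{lemma}

\begin{proof}
Fix $t$ and a plan $\rho_0$ in the support of $\nu_t$. For $h\ge t$, $n\in\Nc$ and $\bj\sim q^{\otimes n}$, let $\rho$ be $\rho_0$ followed by the probe $(t,h,\bj)$. Put
\[
D_{h,n}=\E_{\bj}\E_\rho\big[\chi_i\,e^{j_I}_{t,h}(s_h)\big],\qquad S_{h,n}=\E_{\bj}\|\E_\rho X_i\|^2 .
\]
When $\chi_i=1$ we have $\epsilon/2\le N_t(s_t)/2$. Lemmas~\ref{lem:leader} and~\ref{lem:witness} therefore give
\begin{equation}\label{eq:mD}
m_{i,t}(\rho_0)\le8\sum_{n\in\Nc}n^{-1/2}\,\E_{\rho_0}\Big[\chi_i\,\E_{j\sim q_{t,n}(\cdot|s_t)}T^j_t(s_t)\Big]
=8\sum_{n\in\Nc}\sum_{h\ge t}n^{-1/2}D_{h,n}.
\end{equation}

We claim that $D_{h,n}\le\sqrt{dnS_{h,n}}$. For $h=t$, equations \eqref{eq:Lambda} and \eqref{eq:unbiased} give $\E_\rho X_i=n^{-1/2}D_{t,n}$ for every $\bj$, and the claim follows.

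For $h>t$, define vectors in $\Rb^d$ and a matrix by
\[
x_{\bj,l}=\E_\rho\big[\chi_i\one\{I=l\}\phi_{h-1}(s_{h-1},a_{h-1})\big],\qquad
v_j=\int e^j_{t,h}\,d\mu_{h-1},\qquad
\Sigma=\E_\bj\sum_{l=1}^nx_{\bj,l}x_{\bj,l}^\top .
\]
Both $\chi_i$ and $I$ are determined at step $t\le h-1$. By low rank, for \emph{every} pair $j$,
\[
\E_\rho\big[\chi_i\one\{I=l\}e^j_{t,h}(s_h)\big]=\langle x_{\bj,l},v_j\rangle .
\]
Together with \eqref{eq:unbiased}, this gives
\[
S_{h,n}=\E_{j\sim q}\big[v_j^\top\Sigma v_j\big],\qquad D_{h,n}=\E_\bj\sum_l\langle x_{\bj,l},v_{j_l}\rangle .
\]
Each $x_{\bj,l}$ lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, the Cauchy--Schwarz inequality yields
\[
D_{h,n}\le\Big(\E_\bj\sum_lx_{\bj,l}^\top\Sigma^+x_{\bj,l}\Big)^{1/2}\Big(\E_\bj\sum_lv_{j_l}^\top\Sigma v_{j_l}\Big)^{1/2}\le\sqrt d\,\sqrt{nS_{h,n}} .
\]
This proves the claim.

The double sum in \eqref{eq:mD} has at most $HB$ terms, so $m_{i,t}(\rho_0)^2\le64\,dHB\sum_{n,h}S_{h,n}$. Average over $\rho_0\sim\nu_t$ and sum over $t$. Under $\nu$ each triple $(t,h,n)$ has probability $1/(2H^2B)$. Hence $M_i\le128\,dH^3B^2\,\E_{\rho\sim\nu}\|\E_\rho X_i\|^2$.
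\end{proof}

\subsection{Bias, Variance and the One-round Inequality}\label{app:round}

\begin{lemma}[Bias and Variance]\label{lem:noise}
For $0\le i<L$,
\[
\E_{\rho\sim\nu}\|\E_\rho(X_i-\tilde X_i)\|^2\le2A^4H\,M_{i+1},\qquad
\E\|\beta_i\|_q^2\le A^4HR^2M_i .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic},
\[
\|X_i-\tilde X_i\|=\big(\|X_i\|-AH\lambda_{i+1}\big)_+\le A\sum_{\tau\ge h}N_\tau(s_\tau)\one\{N_\tau(s_\tau)>\lambda_{i+1}\}.
\]
Thus $\|\E_\rho(X_i-\tilde X_i)\|^2\le A^2H\sum_{\tau\ge h}m_{i+1,\tau}(\rho)^2$. Fix $\tau$. We bound the sum of $\nu(\rho)\,m_{i+1,\tau}(\rho)^2$ over nonempty plans with $h\le\tau$, in three groups.
\begin{itemize}
\item If $h<\tau$, the plan has the same probability under $\nu$ and under $\nu_\tau$. These plans contribute at most $M_{i+1,\tau}$.
\item If $t=h=\tau$, the last probe does not affect $s_\tau$, and the preceding plan is drawn from $\nu_\tau$. These plans contribute at most $M_{i+1,\tau}$.
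\item If $t<h=\tau$, let $\rho^-$ be the plan with the last probe shortened to $(t,\tau-1,\bj)$. It acts like $\rho$ before step $\tau-1$ and is uniform at that step, so $m_{i+1,\tau}(\rho)\le A\,m_{i+1,\tau}(\rho^-)$. The map $\rho\mapsto\rho^-$ is injective, and $\nu_\tau(\rho^-)=\nu(\rho)$. These plans contribute at most $A^2M_{i+1,\tau}$.
\end{itemize}
Since $2+A^2\le2A^2$, summing over $\tau$ proves the first bound.

For the second, $\|\beta_i\|_q\le A^2HR\lambda_i\,\chi_i\chi_i'$. The episodes are independent given $\rho$, and $\lambda_i\E_\rho\chi_i\le m_{i,t}(\rho)$. Hence $\E[\|\beta_i\|_q^2\mid\rho]\le A^4H^2R^2m_{i,t}(\rho)^2$. The number $m_{i,t}(\rho)$ depends only on the part of the plan before the last probe. Its square therefore averages to $\sum_{t\le h}M_{i,t}/(2H^2)\le M_i/H$.
\end{proof}

\begin{lemma}\label{lem:Z}
The normalizer in \eqref{eq:update} satisfies $\E[Z]-1\le5H\eta\epsilon$.
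\end{lemma}

\begin{proof}
Put $c_i=C^{i-L}$, $\alpha=1/(CR^2)$ and $\bar M=\sum_{i<L}c_iM_i$. Then $\beta=\alpha\sum_{i<L}c_i\beta_i$ and $\sum_{i<L}c_i\le2/C$.

\textbf{Step 1: Mean and variance of the bets.} By \eqref{eq:bet}, $\langle\beta_i,y'\rangle_q=\langle\tilde X_i,X_i'\rangle$. The two episodes are i.i.d.\ given the plan, because they take place in the same MDP. Using $\langle\tilde x,x\rangle\ge\frac12\|x\|^2-\frac12\|x-\tilde x\|^2$ and Lemmas~\ref{lem:signal} and~\ref{lem:noise}, we get
\[
\E\langle\beta_i,y'\rangle_q=\E_{\rho\sim\nu}\langle\E_\rho\tilde X_i,\E_\rho X_i\rangle\ge\frac{M_i}{2\Gamma}-A^4HM_{i+1}.
\]
Now $c_iA^4H=c_{i+1}/(4\Gamma)$ and $M_L=0$. The bias at each scale thus costs at most half of the signal at the next scale, and
\begin{equation}\label{eq:gain}
\E\langle\beta,y'\rangle_q\ge\frac{\alpha\bar M}{4\Gamma}.
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:noise},
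\begin{equation}\label{eq:var}
\E\|b\|_p^2\le4\,\E\|\beta\|_q^2\le4\alpha^2\cdot\frac2C\cdot A^4HR^2\bar M=\frac{2\alpha\bar M}{C\Gamma}.
\end{equation}

\textbf{Step 2: Nonempty plans.} The definition of $b$ gives $\E_{f\sim p}[b(f)Y'(f)]=\langle\beta,y'\rangle_q$. For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. With \eqref{eq:ellb},
\[
Z-1\le-\langle\beta,y'\rangle_q+H\xi\|b\|_p+18H^2\|b\|_p^2\le-\langle\beta,y'\rangle_q+19H^2\|b\|_p^2+\xi^2 .
\]
Apply \eqref{eq:gain} and \eqref{eq:var}, and use $C\ge304H^2$ and $C\ge8\Gamma$. This gives
\[
\E\big[(Z-1)\one\{\rho\ne\emptyset\}\big]\le-\frac{\alpha\bar M}{8\Gamma}+\xi^2\le-\kappa M_0+\xi^2 .
\]

\textbf{Step 3: The empty plan.} Let $a^g$ minimize $g_h(s,\cdot)$. By \eqref{eq:target},
\[
\E_{f\sim p}f_h(s,\pi_h(s))\le\E_{f,g\sim p}f_h(s,a^g)=\E_{f,g\sim p}(f_h-g_h)(s,a^g)\le N_h(s).
\]
Since $1/(1-x)\le1+2x$ on $[0,1/2]$, the empty plan has $Z-1\le2\eta\sum_hN_h(s_h)$. Every $\nu_h$ gives it probability at least $1/2$, so $\sum_hm_{0,h}(\emptyset)^2\le2M_0$. Therefore
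\[
\E\big[(Z-1)\one\{\rho=\emptyset\}\big]\le2\eta\Big(H\epsilon+\sum_hm_{0,h}(\emptyset)\Big)\le2H\eta\epsilon+2\eta\sqrt{2HM_0}.
\]

Add the bounds of Steps 2 and 3. The lemma follows from $2\eta\sqrt{2HM_0}-\kappa M_0\le2H\eta^2/\kappa=2H\eta\epsilon$ and $\xi^2=\eta\epsilon$.
\end{proof}

\subsection{Summing over Rounds}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_k$ denote expectation given the past and $\Mc^k$. Fix $k_0<k_1$ and let $f=f^{k_0}$ be as in Assumption~\ref{as:real}. Products and sums without limits run over $k_0<k\le k_1$. Since $p^{k_0+1}(f)\ge1/(KF)$ and $p^{k_1+1}(f)\le1$, the update \eqref{eq:update} implies
\begin{equation}\label{eq:wealth}
\prod_k(1+\ell^k(f))Z^k\ge\frac{(1-1/K)^K}{KF}\ge\frac1{4KF}.
\end{equation}
Because $1+x\le e^x$, each of the nonnegative products
\[
\prod_k(1+\ell^k(f))\,e^{-\E_k\ell^k(f)}\qquad\text{and}\qquad\prod_kZ^k\,e^{-(\E_kZ^k-1)}
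\]
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ both are at most $K^2/\delta$ for all $k_0<k_1$. On this event \eqref{eq:wealth} gives
\[
\sum_k\big(-\E_k\ell^k(f)-\E_kZ^k+1\big)\le\log\frac{4K^5F}{\delta^2}\le5\iota .
\]

Suppose that $\|G^k-G^{k_0}\|_\infty\le\xi/2$ for all $k_0<k\le k_1$. Then $\|f-G^k\|_\infty\le\xi$ in these rounds. By Lemmas~\ref{lem:true} and~\ref{lem:Z} and $\xi\le\epsilon$, each summand is at least $\frac\eta2(\sub_k-11H\epsilon)$. Adding $\sub_{k_0}\le1\le\iota/\eta$, we obtain
\begin{equation}\label{eq:segment}
\sum_{k=k_0}^{k_1}\sub_k\le11H\epsilon\,(k_1-k_0+1)+\frac{11\iota}\eta .
\end{equation}
This also holds when $k_0=k_1$.

Partition $[K]$ greedily into maximal intervals of this kind. Each interval other than the last uses more than $\xi/2$ of $\Delta^G$, counting the move to the next interval. So there are at most $1+2\Delta^G/\xi$ intervals. Summing \eqref{eq:segment} and using $1/\eta=\epsilon/\xi^2$ proves the bound.

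If DUET explores only with probability $\omega$, then $\E_k\ell^k(f)$ and $\E_kZ^k-1$ are both multiplied by $\omega$. This replaces $\iota$ by $\iota/\omega$ in \eqref{eq:segment}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $\epsilon^\star=C^L\Ec^{L/(L+1)}$. The bound is trivial if $\epsilon^\star>1$. Otherwise $K^{-1/2}\le\Ec\le\epsilon^\star\le1$, and every $\epsilon\in[\epsilon^\star,1]$ has
\begin{equation}\label{eq:xi}
\xi=C^{-(L+2)/2}\,\epsilon^{(L+1)/L}\ge C^{L/2}\Ec\ge\sqrt C\,\Ec .
\end{equation}
Hence $\zeta\le\xi/2$, and Theorem~\ref{thm:main} gives $\Gap(K)\le11\epsilon(H+3)\le44H\epsilon$. For $L=\lceil\sqrt{\log K}\rceil$, we have $C^L=K^{o(1)}$ and $\Ec^{-1/(L+1)}\le K^{1/(2L)}=K^{o(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ada}}\label{app:ada}

We may again assume $\epsilon^\star\le1$. Some copy $e^\star$ has $\epsilon\in[\epsilon^\star,2\epsilon^\star]$. It explores with probability $\omega=1/J$, and $J\le C$. By Theorem~\ref{thm:main} and \eqref{eq:xi}, with probability at least $1-\delta$ its target policies have average gap at most $88H\epsilon^\star$.

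The weights $w^k$ are exponential weights with rate $K^{-1/2}$ for losses in $[0,1]$. The standard bound \citep[Theorem 2.2]{cbl06} gives
\[
\sum_k\big(\langle w^k,c^k\rangle-c^k(e^\star)\big)\le\sqrt K(\log J+1).
\]
The empty plan has the same probability $\nu(\emptyset)\ge1/2$ for all copies and rounds. So the $k$-th summand has conditional mean
\[
\frac{\nu(\emptyset)}J\big(V^{\pi^{k,e^\star},k}-V^{\pi^k,k}\big),
\]
and it lies in $[-1,1]$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
\frac1K\sum_k\big(V^{\pi^{k,e^\star},k}-V^{\pi^k,k}\big)\le\frac{2J\big(\log J+1+\sqrt{2\log(1/\delta)}\big)}{\sqrt K}\le C\Ec\le\epsilon^\star .
\]
Adding the two bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

The notation of this section is independent of Appendix~\ref{app:main}.

\subsection{Construction}

The first $m^3$ steps are divided into stages $t=0,\dots,m^2-1$ of $m$ steps each. We write $h=tm+u+1$ with $0\le u<m$, and assign $t=m^2$ to step $m^3+1$. With $\gamma=1/m$, define
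\[
v_t(i)=\tfrac13(1-\gamma)^{t-i}(1+\gamma)^i,\qquad w_t=\tfrac1{27}(1-\gamma)^t .
\]
These will be the optimal values with and without the true token. For $i\le\min\{t,m\}$ we have $v_t(i)\le e/3<1$. Also,
\begin{equation}\label{eq:fair}
v_t(i)=\tfrac12v_{t+1}(i)+\tfrac12v_{t+1}(i+1).
\end{equation}
For $0\le i<m$, the ratio $x_i=v_t(i)/w_t=9(1+\frac2{m-1})^i$ lies in $[9,72]$. Define $\sigma_i$ by
\begin{equation}\label{eq:sigma}
1-(1-\sigma_i)^m=\frac{w_t-w_{t+1}}{v_t(i)-w_{t+1}}=\frac{\gamma}{x_i-1+\gamma}.
\end{equation}
Call the right side $D$. Then $\gamma/72\le D\le\gamma/8$ and $D\le m\sigma_i\le-\log(1-D)\le2D$. Hence
\[
\frac2A=\frac1{72m^2}\le\sigma_i\le\frac1{4m^2}.
\]
By the intermediate value theorem, there is $\sigma_i'\in[0,\sigma_i/2]$ with
\begin{equation}\label{eq:balance}
\sigma_i'+\frac{1-\sigma_i/2-\sigma_i'}A=\frac{\sigma_i}2 .
\end{equation}

\textbf{Tokens.} There are $2^m$ tokens. At each step a token has a \emph{level} in $\{0,\dots,m\}$ and a \emph{location} in $[A]$, and it is either \emph{on} or \emph{off}. Its \emph{display} consists of its level and, if it is on, its location. Initially every token is on, with level $0$ and location $1$. All later locations are independent and uniform. A token of level $i<m$ evolves as follows.
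\begin{enumerate}
\item[(R1)] At each step it draws an independent \emph{signal}, which is \emph{marked} with probability $\sigma_i/2$, \emph{plain} with probability $\sigma_i'$, and \emph{absent} otherwise.
\item[(R2)] It is on at the next step if and only if the action equals its current location or the signal is not absent.
\item[(R3)] At the end of a stage, its level rises by one if it drew an odd number of marked signals in that stage. The level does not change otherwise.
\end{enumerate}
A token of level $m$ keeps its level and is off from the next step on.

Locations, signals and levels do not depend on the actions. A \emph{table} consists of these data for all tokens, drawn independently, together with bits $c_1=0$ and independent uniform bits $c_2,\dots,c_{m^3+1}$. Given the table, a token's next display is a function of the current action alone.

\textbf{The MDP.} Fix a \emph{true token} $\theta\in[2^m]$ and a table. There are two absorbing states, \textsc{win} and \textsc{lose}. The only reward is $1$ at \textsc{win} at step $H=m^3+2$. Every other state consists of one display per token and one bit, which is $0$ initially. The transitions from such a state at a step $h\le m^3+1$ are as follows. Let $i$ be the level of $\theta$.
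\begin{itemize}
\item If $i>t$, the state is unreachable, and we let it lead to \textsc{lose}.
\item Otherwise, if $i=m$ or $h=m^3+1$, the next state is \textsc{win} with probability $v_t(i)$ if $\theta$ is on and with probability $w_t$ if it is off. With the remaining probability it is \textsc{lose}.
\item In all other cases, the next displays of the tokens $j\ne\theta$ are read from the table. Token $\theta$ follows (R1)--(R3) with \emph{fresh} randomness: its signal, its next location, and its current location if not displayed are drawn in this transition. There is one exception. If $\theta$ is on after the last step of a stage, a fair coin decides whether its level rises. To make (R3) Markov, the bit of the state at step $h$ stores $c_h$ plus the number of marks that $\theta$ has drawn so far in the current stage, modulo $2$.
\end{itemize}

\begin{lemma}\label{lem:instance}
This MDP has rank $d=O(m^5)$. Its representation and its $Q^\star$ depend on $\theta$ but not on the table, and $V^\star_1(s_1)=1/3$.
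\end{lemma}

\begin{proof}
The law of the next state depends on $(s,a)$ only through the display of $\theta$, the bit and the action, or through the absorbing state. Let $\phi^\theta$ be the one-hot encoding of these data, and let the coordinates of $\mu_h$ be the corresponding laws. This gives $d=2(m+1)(A+1)A+2$.

For $i\le t<m^2$ and $i<m$, we claim that the optimal value at step $tm+u+1$ is $v_t(i)$ if $\theta$ is on, and
\[
o_{t,u}(i)=v_t(i)-(1-\sigma_i)^{m-u}\big(v_t(i)-w_{t+1}\big)
\]
if it is off. We have $o_{t,m}(i)=w_{t+1}$, and $o_{t,0}(i)=w_t$ by \eqref{eq:sigma}. So at the start of a stage the claimed values agree with the winning probabilities used when $i=m$ or $t=m^2$, and the off value does not depend on the level.

We use backward induction. Given that $\theta$ is on at the next step, the expected next value is $v_t(i)$. At the end of a stage this follows from the fair coin and \eqref{eq:fair}. Given that $\theta$ is off at the next step, the next value is $o_{t,u+1}(i)\le v_t(i)$, whatever the parity. Therefore
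\[
Q_h^\star(s,a)=\psi\,v_t(i)+(1-\psi)\,o_{t,u+1}(i),
\]
where $\psi$ is the probability that $\theta$ is on at the next step. If $\theta$ is on, then $\psi=1$ for the displayed action and $\psi=\sigma_i/2+\sigma_i'$ for the others. If it is off, then $\psi=\sigma_i$ for all actions by \eqref{eq:balance}, and the right side equals $o_{t,u}(i)$. This proves the claim. The formulas involve neither the table nor the bit.
\end{proof}

Let $\Phi$ and $\Fc$ consist of the representations and the action gaps for the $2^m$ values of $\theta$. We draw $\theta$ uniformly once and draw an independent table for each round.

\subsection{One Episode Is Almost Uninformative}

Fix any policy. Let $\Pb_\theta$ be the law of one trajectory when the true token is $\theta$ and the table is fresh. Let $\Pb_0$ be its law in a reference process in which \emph{all} tokens are read from a fresh table, the bit at step $h$ is $c_h$, and the final state is \textsc{lose}.

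A token is \emph{held} in a stage if it is on at the start of the stage and after each of its $m$ steps. Let $E_j$ be the set of trajectories in which token $j$ is held in some stage or reaches level $m$.

\begin{lemma}\label{lem:same}
Every trajectory $\tau\notin E_\theta$ satisfies $\Pb_\theta(\tau)\ge(1-3e^{-m})\Pb_0(\tau)$.
\end{lemma}

\begin{proof}
The policy contributes the same factors to both probabilities, so we may regard the action sequence as fixed. In both processes the tokens are then independent, and the tokens $j\ne\theta$ have the same law. The bits after the first are uniform and independent of all displays, because of the $c_h$. It remains to compare the displays of $\theta$.

Within one episode, drawing locations and signals in advance or when needed gives the same law. The only difference is thus the level update when $\theta$ is on at the end of a stage. Under $\Pb_\theta$ it is a fair coin, and under $\Pb_0$ it is the parity of the marks.

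Consider such a stage under $\Pb_0$. Condition on all displays of $\theta$ up to the end of the stage, except for the new level. Given the past and the current level $i$, the pairs (location, signal) of the $m$ steps are independent. The conditioning constrains each pair separately, so they remain independent. Since $\theta$ is not held in this stage but ends it on, some step takes it from off to on. The location at that step was not displayed. By \eqref{eq:balance}, the conditional probability that its signal was marked is
\[
\frac{\sigma_i/2}{\sigma_i/2+\sigma_i'+(1-\sigma_i/2-\sigma_i')/A}=\frac12 .
\]
The parity is therefore a fair coin under $\Pb_0$ as well. In both processes, later stages depend on this one only through the display at its end. By induction over stages, the two processes give the same probability to $\tau$ up to step $m^3+1$.

At that step $\theta$ has level $i<m$, so the probability of \textsc{win} under $\Pb_\theta$ is at most $v_{m^2}(i)\le\frac83(1-\gamma)^{m^2}\le3e^{-m}$.
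\end{proof}

\begin{lemma}\label{lem:few}
For every policy, $\sum_j\Pb_0(E_j)\le2m^2$.
\end{lemma}

\begin{proof}
Given the earlier stages, a token's level rises with probability at most $m\sigma_i/2\le1/(8m)$. So it reaches level $m$ with probability at most
\[
\binom{m^2}m(8m)^{-m}\le(e/8)^m\le2^{-m}.
\]
Summed over the tokens, this contributes at most $1$.

If two tokens are both on after a step, then one of them had a signal or their locations were equal. This is a property of the table alone. Given the levels at the start of a stage, it holds independently at each of the last $m-1$ steps of the stage, with probability at most $2/(4m^2)+1/A\le m^{-2}$. Thus two given tokens are both held in a given stage with probability at most $m^{-2(m-1)}\le4^{-m}$, for any policy. The number $n$ of tokens held in a stage satisfies $n\le1+\binom n2$, so its mean is at most $3/2$. The total is at most $1+\frac32m^2\le2m^2$.
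\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix the internal randomness of the algorithm and a round $k$. Consider the exploration episodes of rounds $1,\dots,k-1$, followed by one episode of $\pi^k$ in $\Mc^k$. Each of these $k$ episodes uses a fresh table, and its policy is determined by the preceding episodes. Let $\Pb_0^{(k)}$ be their joint law when each is run in the reference process. This law does not depend on $\theta$.

All reference episodes end in \textsc{lose}. Applying Lemma~\ref{lem:same} to each episode, we get
\[
\E\big[V^{\pi^k,k}\,\big|\,\theta\big]\le3ke^{-m}+\Pb_0^{(k)}(\text{some episode lies in }E_\theta).
\]
Average over $\theta$ and apply Lemma~\ref{lem:few} to each episode. This gives
\[
\E\big[V^{\pi^k,k}\big]\le K\big(3e^{-m}+2m^22^{-m}\big)\le3Km^22^{-m}\le\frac1{12}.
\]
By Lemma~\ref{lem:instance}, $\E[\Gap(K)]\ge\frac13-\frac1{12}=\frac14$. After averaging over the algorithm's randomness, some fixed choice of $\theta$ and of the tables attains this bound.
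\end{proof}

\section{Proofs of Propositions~\ref{prop:rate} and~\ref{prop:policy}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $W=\min\{K,\lceil(K/\Delta)^{2/3}\rceil\}$, with $W=K$ if $\Delta=0$, and let $x=1/(8\sqrt W)$. Step $2$ has two states, with rewards $1$ and $0$. One action reaches the first with probability $\frac12+x$, and the other with probability $\frac12-x$. The better action is drawn afresh in each block of $W$ rounds. If $W=K$ then $\Delta^G=0$, and otherwise $\Delta^G\le2xK/W\le\Delta$.

The KL divergence between the two alternatives is at most $16x^2$ per episode, hence at most $1/2$ per block. By Pinsker's inequality their total variation distance is at most $1/2$. Each target policy therefore plays the worse action with probability at least $1/4$, on average over the alternatives. Thus $\E[\Gap(K)]\ge x/2=1/(16\sqrt W)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:policy}]
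Draw $\theta\in\{0,1\}^{H-1}$ uniformly. A latent bit evolves by $z_1=1$ and $z_{h+1}=z_h\one\{a_h=\theta_h\}$. At step $H$ the state is $z_H$, and the only reward is $z_H$. For $1<h<H$ the state is $(x,z_h\oplus g_h^k(x))$, where $x$ is uniform in the field with $2^{3H}$ elements. Here $g_h^k(x)$ is the first bit of the value at $x$ of a uniformly random polynomial of degree less than $n_0$, drawn independently for each $(k,h)$. Each round is a rank-$2$ MDP, whose representation is the one-hot encoding of $z_{h+1}$. There are $2^{O(n_0H)}$ possible representations and embeddings, and playing $\theta_h$ at step $h$ is always optimal.

The values $x$ do not depend on the actions. With probability at least $1-KHn_0^22^{-3H}\ge3/4$, no two episodes of a round share $x$ at the same step. On this event all the masks $g_h^k(x)$ that occur are independent uniform bits.

Consider the exploration episodes before round $k$, followed by one episode of $\pi^k$. Outside the collision event, they can be coupled with a process that has uniform observations and $z_H=0$, until an episode plays exactly $\theta$. That process is independent of $\theta$, so it plays $\theta$ with probability at most $(n_0K+1)2^{-(H-1)}\le1/4$. Hence $\E[V^{\pi^k,k}]\le1/2$, while the optimal value is $1$. Some fixed choice of $\theta$ and of the polynomials attains the resulting bound.
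\end{proof}

\end{document}
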